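# Output feedback stochastic predictive control of Lyapunov stable linear systems: a short proof of stability under hard control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a result of Mishra, Chatterjee and Quevedo: their output feedback predictive controller solves a convex quadratic program that is always feasible, and it keeps the state mean-square bounded for every positive bound on the controls. As in their work, the plant is linear, stabilizable, observable and Lyapunov stable, and the noises are independent and Gaussian. The program is solved every $\kappa$ steps, where $\kappa$ is the reachability index of the marginally stable part and does not exceed the horizon. The proof compares the future state with the present estimate through an exponential Lyapunov function, and then returns to the present state by Jensen's inequality. It uses neither the Kalman filter recursions nor any martingale moment theorem.

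*Keywords:* stochastic predictive control, output feedback, constrained control, drift conditions.

## 1. Introduction

Stochastic predictive control (SPC) repeatedly minimizes an expected finite horizon cost and applies the first few of the resulting controls. When the noise is Gaussian and the actuators are bounded, no bounded set of states is invariant, and one asks instead for a uniform bound on the second moment of the state. This is easy for Schur stable plants, and impossible when an eigenvalue lies outside the closed unit disk [2]. The interest lies in plants with eigenvalues on the unit circle.

For Lyapunov stable plants with perfect state information, mean-square boundedness was obtained in [3] under sufficiently large control authority, and in [2] under any positive authority. Output feedback SPC was treated in [4], again under sufficiently large authority. Mishra, Chatterjee and Quevedo [1] removed this restriction by means of component-wise drift constraints. Their proof propagates the Kalman filter over a horizon and imports three estimates from [4]. It then passes to rotating coordinates, applies the moment theorem of Pemantle and Rosenthal [5] to each signed coordinate, and treats an initial transient separately. The theorem of [5], which rests on Burkholder's inequality, also underlies the networked extension [6], and it was generalized in [7] with applications to bounded control. A more elementary route, through the Lyapunov function $\mathrm e^{\|x\|}$, appears in [8, Proposition 8]. That result concerns one particular state feedback policy and needs the control authority to exceed a noise dependent threshold.

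This article proves the results of [1] under the assumptions made there, which are listed in §2. The stability argument consists of two inequalities. Let $x^o$ be the marginally stable part of the state, $\hat x^o$ its estimate, and $W(z)=\mathrm e^{\lambda\|z\|}$ with $\lambda>0$ small. For some $\rho<1$,

$$
\mathbb E_t[W(x^o_{t+\kappa})]\;\le\;\rho\,W(\hat x^o_t)+b\;\le\;\rho\,\mathbb E_t[W(x^o_t)]+b .
$$

The first inequality is a Taylor estimate over one recalculation interval. The second is Jensen's inequality, since the estimate is a conditional mean. Together they give a contraction for the true state from time zero, so the evolution of the estimate never has to be studied. As $W$ is rotation invariant, no rotating coordinates are needed. This also avoids a step of [1] that does not follow from the constraints stated there (Example 1).

The Taylor estimate is due to Hajek [9]. Deriving the drift of a norm from that of its square is a familiar device in queueing theory; see, e.g., [10]. The contribution here is to close the recursion by Jensen's inequality and to apply these devices to the constraints of [1].

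The plant is described in §2, and the estimator and the policies in §3. The key inequality is stated in §4 and the main results in §5. After concluding in §6, we give all proofs in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_Q^2=z^\top Qz$, and $z_{t:k}$ for the vector that stacks $z_t,\dots,z_{t+k-1}$. The $j$th entry of a vector is $z^{(j)}$, and the sign function $\operatorname{sgn}$ acts entrywise. A matrix $F$ has $i$th row $F^{(i,:)}$, largest singular value $\sigma_1(F)$ and pseudo-inverse $F^+$. We put $\mathrm R_k(A,B)=[A^{k-1}B\ \cdots\ AB\ \ B]$. Relations between random variables hold almost surely.

## 2. Dynamics and objective function

The plant is

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+\varsigma_t,\qquad t=0,1,\dots, \tag{1}
$$

with $x_t\in\mathbb R^d$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^q$. For a given $u_{\max}>0$, the controls must satisfy

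$$
u_t\in\mathbb U:=\{u\in\mathbb R^m:\ \|u\|_\infty\le u_{\max}\}. \tag{2}
$$

The following assumptions hold throughout.

- **(A1)** $(A,B)$ is stabilizable and $(A,C)$ is observable.
- **(A2)** The vectors $x_0,w_0,w_1,\dots,\varsigma_0,\varsigma_1,\dots$ are independent, centered and Gaussian, with covariances $\Sigma_{x_0}\succeq0$, $\Sigma_w\succ0$ and $\Sigma_\varsigma\succ0$.
- **(A3)** $A$ is Lyapunov stable: its eigenvalues lie in the closed unit disk, and those on the unit circle are semisimple.

The remaining assumption of [1], controllability of $(A,\Sigma_w^{1/2})$, follows from (A2).

Let $\mathfrak Y_t=\sigma(y_0,\dots,y_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathfrak Y_t]$. Controls are *causal* if each $u_t$ is $\mathfrak Y_t$-measurable. For a horizon $N$ and block diagonal weights $\mathcal Q,\mathcal R\succeq0$, the cost is

$$
V_t=\mathbb E_t\big[\|x_{t:N+1}\|_{\mathcal Q}^2+\|u_{t:N}\|_{\mathcal R}^2\big]. \tag{3}
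$$

Iterating (1) defines matrices $\mathcal A,\mathcal B,\mathcal D$ such that

$$
x_{t:N+1}=\mathcal Ax_t+\mathcal Bu_{t:N}+\mathcal Dw_{t:N}. \tag{4}
$$

The optimal control problem **(P)** is to minimize (3) over the policies of §3.2, subject to (4), the hard constraint (2), and the drift conditions of §4. It is solved every $N_r\le N$ steps, and the first $N_r$ controls are applied.

## 3. Output feedback policies

### 3.1. Estimator

Define the estimate, its error, and the innovation in the sense of [1] by

$$
\hat x_t=\mathbb E_t[x_t],\qquad e_t=x_t-\hat x_t,\qquad \nu_t=y_t-C\hat x_t=Ce_t+\varsigma_t .
$$

A Kalman filter computes $\hat x_t$, but we need only the following two facts. They are classical (see, e.g., [11]), and a direct proof is included in the Appendix.

**Lemma 1.** *Let the controls be causal and bounded. Each $e_t$ is a linear function of $x_0$ and the noises, and this function does not depend on the controls. Moreover:*

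*(i) for each $t$, the centered Gaussian family $(e_k,w_k,\varsigma_{k+1})_{k\ge t}$ is independent of $\mathfrak Y_t$;*

*(ii) $\sup_t\mathbb E\|e_t\|^2<\infty$.*

### 3.2. Control policy class

Fix $\psi_{\max}>0$ and odd measurable maps $\psi_0,\dots,\psi_N:\mathbb R^q\to\mathbb R^q$ with $\|\psi_i(\cdot)\|_\infty\le\psi_{\max}$. Following [4, 1], the policies at time $t$ are

$$
u_{t+\ell}=\eta_\ell+\sum_{i=0}^{\ell}\theta_{\ell,i}\,\psi_i(\nu_{t+i}),\qquad \ell=0,\dots,N-1. \tag{5}
$$

Let $\eta$ stack the offsets $\eta_\ell$. Let $\Theta=[\Theta^0\ \ \Theta']$ be the matrix with $N\times(N+1)$ blocks $\theta_{\ell,i}\in\mathbb R^{m\times q}$, which vanish for $i>\ell$; here $\Theta^0$ is the first block column. If $\phi_t$ stacks $\psi_1(\nu_{t+1}),\dots,\psi_N(\nu_{t+N})$, then (5) reads

$$
u_{t:N}=\bar u+\Theta'\phi_t,\qquad \bar u:=\eta+\Theta^0\psi_0(\nu_t). \tag{6}
$$

By Lemma 1, the law of $(\phi_t,e_t,w_{t:N})$ does not depend on the controls, and this vector is independent of $\mathfrak Y_t$. Since the $\psi_i$ are odd, $\mathbb E[\phi_t]=0$. Hence $\mathbb E_t[u_{t:N}]=\bar u$.

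We call $\psi_{\max}$ *tight* if the $\psi_i$ act entrywise through scalar functions whose moduli have essential supremum $\psi_{\max}$. This is the case for the usual saturations and sigmoids.

## 4. Stability

**Definition 1.** The process $(x_t)$ is *mean-square bounded* if $\sup_t\mathbb E_0\|x_t\|^2<\infty$.

This property is unaffected by a linear change of coordinates. By (A3) and the real Jordan form, we may therefore write (1) as

$$
x^o_{t+1}=A_ox^o_t+B_ou_t+w^o_t,\qquad x^s_{t+1}=A_sx^s_t+B_su_t+w^s_t, \tag{7}
$$

where $A_o\in\mathbb R^{d_o\times d_o}$ is orthogonal and $A_s$ is Schur stable. All eigenvalues of $A_o$ have modulus one, so (A1) and the Hautus test show that $(A_o,B_o)$ is reachable. Let $\kappa$ be its reachability index. Then

$$
S:=(A_o^\kappa)^\top\mathrm R_\kappa(A_o,B_o)
$$

has full row rank, and $\sigma_1(S^+)=\sigma_1(\mathrm R_\kappa(A_o,B_o)^+)$. If $d_o=0$, take any $\kappa\le N$ and omit everything that concerns $x^o$.

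Choose any

$$
r>0,\qquad 0<\zeta<\frac{u_{\max}}{\sqrt{d_o}\,\sigma_1(S^+)}. \tag{8}
$$

Such a choice exists for every $u_{\max}>0$. With $v_t:=S\,\mathbb E_t[u_{t:\kappa}]$, the drift conditions of [1] require, for $j=1,\dots,d_o$,

$$
\operatorname{sgn}\big((\hat x_t^o)^{(j)}\big)\,v_t^{(j)}\le-\zeta\qquad\text{whenever }\big|(\hat x_t^o)^{(j)}\big|\ge r. \tag{9}
$$

Our $r$ stands for the threshold $r+\varepsilon$ in the program of [1].

The proof in [1] deduces from these conditions a negative drift for each large coordinate of $z_t=(A_o^\top)^t\hat x_t^o$, whose conditional mean increment over $\kappa$ steps is $(A_o^\top)^tv_t$. This deduction can fail.

**Example 1.** Let $A_o$ be the counterclockwise rotation of the plane by $\pi/4$ and let $B_o=I_2$, so that $\kappa=1$. Suppose $\hat x_1^o=(h,0)^\top$ with $h>\sqrt2\,r$, and take $u_1=(-\sqrt2\,\zeta,0)^\top\in\mathbb U$. Then $v_1=(-\zeta,\zeta)^\top$ satisfies (9). However, $z_1^{(1)}=h/\sqrt2>r$, while $(A_o^\top v_1)^{(1)}=0$. $\square$

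In [6, Lemma 7] the conditions are imposed on the rotating coordinates themselves. The next lemma shows that (9) suffices as it stands.

**Lemma 2.** *Let the controls be causal, take values in $\mathbb U$, and satisfy (9) at $t=0,\kappa,2\kappa,\dots$. Then there are constants $\lambda,\rho\in\,]0,1[$ and $b>0$ such that, at these times, $W(z):=\mathrm e^{\lambda\|z\|}$ satisfies*

$$
\mathbb E_t[W(x^o_{t+\kappa})]\le\rho\,W(\hat x_t^o)+b\le\rho\,\mathbb E_t[W(x_t^o)]+b. \tag{10}
$$

For the policies (6), let $\bar u_{[\kappa]}$ denote the first $\kappa m$ entries of $\bar u$. Then $v_t=S\bar u_{[\kappa]}$, and (9) is the same as the linear stability constraints

$$
\operatorname{sgn}\big((\hat x_t^o)^{(j)}\big)\,\big(S\bar u_{[\kappa]}\big)^{(j)}\le-\zeta\qquad\text{whenever }\big|(\hat x_t^o)^{(j)}\big|\ge r. \tag{11}
$$

## 5. Main results

As in [1], we take $N_r=\kappa\le N$. Set

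$$
\alpha=\mathcal B^\top\mathcal Q\mathcal B+\mathcal R,\quad
\Sigma_\psi=\mathbb E[\phi_t\phi_t^\top],\quad
\Sigma_{\psi w}=\mathbb E[\phi_tw_{t:N}^\top],\quad
\Sigma_{\psi e}=\mathbb E[\phi_te_t^\top].
$$

At each time $t=0,\kappa,2\kappa,\dots$, the controller minimizes

$$
\begin{aligned}
J_t(\eta,\Theta)={}&\bar u^\top\alpha\bar u+2\hat x_t^\top\mathcal A^\top\mathcal Q\mathcal B\bar u+\operatorname{tr}\big(\alpha\Theta'\Sigma_\psi\Theta'^\top\big)\\
&+2\operatorname{tr}\big(\mathcal D^\top\mathcal Q\mathcal B\Theta'\Sigma_{\psi w}\big)+2\operatorname{tr}\big(\mathcal A^\top\mathcal Q\mathcal B\Theta'\Sigma_{\psi e}\big)
\end{aligned} \tag{12}
$$

subject to (11) and

$$
|\eta^{(i)}|+\psi_{\max}\|\Theta^{(i,:)}\|_1\le u_{\max},\qquad i=1,\dots,Nm. \tag{13}
$$

Substituting $\bar u=\eta+\Theta^0\psi_0(\nu_t)$ in (12) gives the objective of [1, Theorem 1] term by term. The point that the controller selects is understood to be a measurable function of the observations.

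**Theorem 1.** *Assume (A1)–(A3), (8) and $N_r=\kappa\le N$.*

*(a) The program (11)–(13) is a convex quadratic program. Whatever the observations, it is feasible and has a minimizer.*

*(b) The difference $V_t-J_t$ does not depend on $(\eta,\Theta)$, and every feasible point gives controls that satisfy (2) and (9).*

*(c) If $\psi_{\max}$ is tight, every policy admissible for (P) gives the same controls as some feasible point. The program is then an exact reformulation of (P).*

Tightness is left implicit in [1]. A proviso of this kind is needed for (c), because enlarging $\psi_{\max}$ strengthens (13) without changing (P). It is not needed for (a), (b) or the next theorem.

**Theorem 2.** *Assume (A1)–(A3), let $u_{\max}>0$ be arbitrary, choose $r,\zeta$ as in (8), and let $N_r=\kappa\le N$. At each time $t=0,\kappa,2\kappa,\dots$, apply the first $\kappa$ controls given by a minimizer of (11)–(13), or by any other feasible point. Then the closed-loop state is mean-square bounded.*

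## 6. Epilogue

For the Lyapunov stable plants with Gaussian noise of §2, the stability of the controller in [1] reduces to a Taylor estimate followed by Jensen's inequality. The argument also bounds an exponential moment of $x^o$ at the recalculation times. The drift conditions enter only through the rotation invariant inequality (16) below, so Lemma 2 remains true when they are imposed in rotating coordinates. The bound (15) uses the Gaussian assumption, and we make no claim for noise with only finitely many moments.

## Appendix

We use the following observation twice.

**(S)** Let $F$ be Schur stable and $\xi_{t+1}=F\xi_t+g_t$. If the second moments of $\xi_0,g_0,g_1,\dots$ are uniformly bounded, then so are those of $\xi_0,\xi_1,\dots$.

Indeed, apply Minkowski's inequality to $\xi_t=F^t\xi_0+\sum_{k<t}F^{t-1-k}g_k$ and use $\sum_k\sigma_1(F^k)<\infty$. The same holds for moments taken under $\mathbb E_0$.

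### Proof of Lemma 1

Let $\tilde x_t,\tilde y_t$ be the state and output of (1) with the same $x_0$ and noises, but with zero control. The differences $x_t-\tilde x_t$ and $y_t-\tilde y_t$ vanish at $t=0$. For $t\ge1$ they are linear in $u_0,\dots,u_{t-1}$, and hence $\mathfrak Y_{t-1}$-measurable. By induction $\mathfrak Y_t=\sigma(\tilde y_0,\dots,\tilde y_t)$, and so

$$
e_t=\tilde x_t-\mathbb E[\tilde x_t\mid\tilde y_0,\dots,\tilde y_t].
$$

Conditional expectation is linear for centered jointly Gaussian vectors, which gives the first assertion. For $k\ge t$, each of $e_k,w_k,\varsigma_{k+1}$ is uncorrelated with $\tilde y_0,\dots,\tilde y_t$. Joint Gaussianity then gives (i).

By observability, choose $L$ such that $A-LC$ is Schur stable. Define $\xi_0=0$ and $\xi_{t+1}=A\xi_t+L(\tilde y_t-C\xi_t)$. Then

$$
\tilde x_{t+1}-\xi_{t+1}=(A-LC)(\tilde x_t-\xi_t)+w_t-L\varsigma_t,
$$

so $\mathbb E\|\tilde x_t-\xi_t\|^2$ is bounded by (S). The conditional mean minimizes the mean-square error, so $\mathbb E\|e_t\|^2\le\mathbb E\|\tilde x_t-\xi_t\|^2$. This is (ii). $\square$

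### Proof of Lemma 2

Fix a multiple $t$ of $\kappa$ and put $z=\hat x_t^o$. Iterating (7) and using $x_t^o=z+e_t^o$, we get

$$
(A_o^\kappa)^\top x^o_{t+\kappa}=z+\Delta,\qquad \Delta:=Su_{t:\kappa}+G, \tag{14}
$$

where $G:=e_t^o+(A_o^\kappa)^\top\mathrm R_\kappa(A_o,I_{d_o})\,w^o_{t:\kappa}$. By Lemma 1, $G$ is centered, Gaussian and independent of $\mathfrak Y_t$, and $\mathbb E\|G\|^2\le\gamma$ for some $\gamma$ that does not depend on $t$. Since $\|G\|\le\|G\|_1$,

$$
\mathbb E\,\mathrm e^{\|G\|}\le\sum_{a\in\{-1,1\}^{d_o}}\mathbb E\,\mathrm e^{a^\top G}\le2^{d_o}\mathrm e^{d_o\gamma/2}.
$$

The controls are bounded, so there is a constant $M\ge\max\{1,\zeta^2\}$, independent of $t$, such that

$$
\mathbb E_t\,\mathrm e^{\|\Delta\|}\le M. \tag{15}
$$

Also $\mathbb E_t\Delta=v_t$. In particular, $\|v_t\|\le M$ and $\mathbb E_t\|\Delta\|^2\le2M$.

By (9), the number $z^{(j)}v_t^{(j)}+\zeta|z^{(j)}|$ is nonpositive when $|z^{(j)}|\ge r$. Otherwise it is at most $r(M+\zeta)$. Summing over $j$ and using $\|z\|\le\|z\|_1$ gives

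$$
z^\top v_t\le c-\zeta\|z\|,\qquad c:=d_or(M+\zeta). \tag{16}
$$

Let $\delta=\|z+\Delta\|-\|z\|$. Then $|\delta|\le\|\Delta\|$ and

$$
2\|z\|\delta\le\|z+\Delta\|^2-\|z\|^2=2z^\top\Delta+\|\Delta\|^2 .
$$

By (16), $\|z\|\,\mathbb E_t\delta\le c+M-\zeta\|z\|$. Thus $\mathbb E_t\delta\le-\zeta/2$ on the event $\|z\|\ge\tau:=2(c+M)/\zeta$.

Take $\lambda=\zeta/(4M)$, which is at most $1/4$. The exponential series gives $\mathrm e^{\lambda\delta}\le1+\lambda\delta+\lambda^2\mathrm e^{|\delta|}$. On the same event, therefore,

$$
\mathbb E_t\,\mathrm e^{\lambda\delta}\le1-\frac{\lambda\zeta}2+\lambda^2M=1-\frac{\zeta^2}{16M}=:\rho\in\,]0,1[ .
$$

On the event $\|z\|<\tau$, (15) gives $W(z)\,\mathbb E_t\,\mathrm e^{\lambda\delta}\le M\mathrm e^{\lambda\tau}=:b$.

Since $A_o$ is orthogonal, (14) shows that $W(x^o_{t+\kappa})=W(z)\,\mathrm e^{\lambda\delta}$. The two cases together prove the first inequality in (10). The second is Jensen's inequality, because $W$ is convex and $z=\mathbb E_t[x_t^o]$. $\square$

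### Proof of Theorem 1

We begin with (b). By (4) and (6),

$$
x_{t:N+1}=(\mathcal A\hat x_t+\mathcal B\bar u)+(\mathcal Ae_t+\mathcal Dw_{t:N}+\mathcal B\Theta'\phi_t).
$$

For fixed $(\eta,\Theta)$, the first bracket and $\bar u$ are $\mathfrak Y_t$-measurable. The second bracket and $\Theta'\phi_t$ are centered and independent of $\mathfrak Y_t$. Hence

$$
\begin{aligned}
V_t&=\|\mathcal A\hat x_t+\mathcal B\bar u\|_{\mathcal Q}^2+\|\bar u\|_{\mathcal R}^2+\mathbb E\big[\|\mathcal Ae_t+\mathcal Dw_{t:N}+\mathcal B\Theta'\phi_t\|_{\mathcal Q}^2+\|\Theta'\phi_t\|_{\mathcal R}^2\big]\\
&=J_t+\|\mathcal A\hat x_t\|_{\mathcal Q}^2+\mathbb E\|\mathcal Ae_t+\mathcal Dw_{t:N}\|_{\mathcal Q}^2 .
\end{aligned}
$$

The left side of (13) is the maximum of $|\eta^{(i)}+\Theta^{(i,:)}p|$ over the cube $\|p\|_\infty\le\psi_{\max}$, so (13) implies (2). The equivalence of (11) and (9) was noted in §4.

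For (a), the first line of the last display shows that $J_t$ is convex and quadratic in $(\eta,\Theta)$. The constraints define a bounded polyhedron, so it remains to exhibit a point in it. Take $\Theta=0$, let the first $\kappa m$ entries of $\eta$ be $-\zeta S^+\operatorname{sgn}(\hat x_t^o)$, and let the others vanish. Since $SS^+=I_{d_o}$, (11) holds. Since $\|\eta\|\le\zeta\sqrt{d_o}\,\sigma_1(S^+)<u_{\max}$, so does (13).

For (c), note that $\nu_k$ is $\mathfrak Y_k$-measurable and, for $k\ge1$, independent of $\mathfrak Y_{k-1}$. The innovations are therefore independent. Each is a nondegenerate Gaussian vector, because $\mathbb E[\nu_k\tilde y_k^\top]=\mathbb E[\varsigma_k\tilde y_k^\top]=\Sigma_\varsigma$ is invertible. By tightness and oddness, $\phi_t$ falls with positive probability in every neighborhood of every vertex of its cube. A policy that satisfies (2) with conditional probability one must then satisfy

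$$
|\bar u^{(i)}|+\psi_{\max}\|\Theta'^{(i,:)}\|_1\le u_{\max}\qquad\text{for all }i.
$$

If it also satisfies (9), the point with offset $\bar u$ and gain $[\,0\ \ \Theta'\,]$ is feasible and gives the same controls. $\square$

### Proof of Theorem 2

By Theorem 1(a) and (b), the controls are defined for all time and satisfy the hypotheses of Lemma 2. Put $\mu_n=\mathbb E_0[W(x^o_{n\kappa})]$. Then $\mu_0<\infty$ because $x_0$ is Gaussian. Applying $\mathbb E_0$ to (10) gives $\mu_{n+1}\le\rho\mu_n+b$. Since $\|z\|^2\le2\lambda^{-2}W(z)$, it follows that

$$
\mathbb E_0\|x^o_{n\kappa}\|^2\le\frac2{\lambda^2}\,\mu_n\le\frac2{\lambda^2}\Big(\mu_0+\frac b{1-\rho}\Big)\qquad\text{for all }n.
$$

The vectors $g_t=Bu_t+w_t$ have uniformly bounded second moments under $\mathbb E_0$. For $n\kappa\le t<(n+1)\kappa$, orthogonality of $A_o$ gives

$$
\|x_t^o\|\le\|x^o_{n\kappa}\|+\sum_{k=n\kappa}^{t-1}\|g_k^o\|,
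$$

where the sum has fewer than $\kappa$ terms. Hence $(x_t^o)$ is mean-square bounded. So is $(x_t^s)$, by (7) and (S). $\square$
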